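# WHICH CELLS MAKE ONLINE LEARNING EASIEST?

Claude

*Autonomous unpublished manuscript*

## Abstract

In cell-local online learning, an oracle supplies a cell containing the current equilibrium, and the learner competes with the best point of that cell. For submodular losses bounded by $M$, Lovász cells give minimizer regret $O(M\sqrt{ET\log(n+1)})$ over $T$ rounds and $E$ epochs. We determine how far this rate can be lowered by choosing other cells spanned by discrete actions. No face-to-face subdivision improves it. On every $d$-dimensional 0/1 polytope, every nontrivial such subdivision forces regret $\Omega(M\min\{T,\sqrt{ET\log(d+1)}\})$, even for globally affine losses. Overlapping cells do improve it. We cover the cube by 0/1 simplices on which $\log n$ is replaced by $\log\log\log n$, and we prove that the triple logarithm is necessary. The two cases are the ends of one tradeoff. If the cells must support a rounding rule with $r$ continuous pieces, the optimal factor under the square root on the cube is $\Theta(\log(1+n/r)+\log\log\log n)$. Each cell system is evaluated against its own cells.

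## 1 Introduction

A convex relaxation with exponentially many vertices can be easy to learn once the relevant region is known. Anonymous (2026) makes this precise for a fixed family of cells. If the active cell is supplied before play, multiplicative weights (MW) over its vertices has regret $O(M\sqrt{ET\log V_{\max}})$, where $V_{\max}$ bounds the number of vertices per cell. In submodular–concave games the cells are the Lovász simplices, and $V_{\max}=n+1$. That paper proves a matching lower bound for unrestricted vertex losses. Within the submodular class, it proves $\Omega(M\sqrt T)$.

The vertex count does not determine the difficulty of a cell. The sets $\varnothing,\{1\},\dots,\{n\}$ also span a simplex with $n+1$ vertices, yet bounded submodular losses admit regret $O(M\sqrt T)$ against it. The cube has many triangulations, and many more covers. This raises a design question: *How small can local regret be if the cells may be chosen freely?* We require cell vertices to be actual actions, since otherwise tiny cells make the benchmark vacuous.

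For subdivisions, the Lovász cells are already optimal. A fixed-point argument shows that every triangulation of the cube by its own vertices has a simplex of Littlestone dimension $\lfloor\log_2(n+1)\rfloor$, the largest possible value. We extend the resulting regret bound to every 0/1 polytope. The hard games are affine in each player's action and have a prescribed number of equilibrium-cell switches. They therefore also provide the in-class lower bound missing from Anonymous (2026).

For covers, the answer changes. Every point of the cube is a mixture of at most $n+1$ sets in which each element departs from a reference set only $O(\log\log n)$ times. On the resulting simplices, the minimizer's regret is $O(M\sqrt{ET\log\log\log n})$. No choice of cells has a better worst-case dependence on $n$.

Continuity explains the gap. A triangulation writes each point as a mixture of actions whose weights vary continuously, whereas a cover may jump between representations. We count the continuous pieces and determine the optimal rate on the cube, up to constants, for every count.

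**Relation to existing lower bounds.** A chain is a class of thresholds, so a single declared Lovász cell is hard by Ben-David et al. (2009). Our lower bounds must instead find a hard cell in a system designed to have none. Fan et al. (2025) prove the bound $\Omega(\sqrt{T\log|\mathcal A|/\log n})$ for every action set $\mathcal A\subseteq\{0,1\}^n$. For $n+1$ actions this is only $\Omega(\sqrt T)$, so the whole range studied here lies inside their logarithmic gap. Appendix C discusses further work and the origins of our tools.

## 2 Background

Logarithms are base two, $c$ and $C$ are positive absolute constants, and sets are identified with their indicator vectors.

**Lovász extension.** Let $f:2^{[n]}\to[-M,M]$ be submodular. Its Lovász extension is convex on $[0,1]^n$, bounded by $M$, and affine on each Lovász cell $\{x_{\pi(1)}\ge\dots\ge x_{\pi(n)}\}$. The increments of $f$ along the corresponding chain form a subgradient $g$. It satisfies $g(S)\le f(S)-f(\varnothing)$, with equality at $S=[n]$ (Bach, 2013). Taking $S^+=\{i:g_i>0\}$ gives the standard bound (Hazan & Kale, 2012)

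$$\|g\|_1=2g(S^+)-g([n])\le 4M. \tag{1}$$

**Cells and rounding rules.** Let $\mathcal A\subseteq\{0,1\}^n$, and let $\mathcal X=\operatorname{conv}\mathcal A$ have dimension $d\ge1$. A *cell* is the convex hull of a nonempty subset of $\mathcal A$. A *rounding rule* assigns to each $x\in\mathcal X$ a distribution $\mu_x$ on $\mathcal A$ with mean $x$.

## 3 Problem Setup

**Definition 3.1 (Cell systems and pieces).** A *cell system* assigns to each $x\in\mathcal X$ a cell $\mathcal P(x)\ni x$. It is an *$r$-piece* system if there are a rounding rule with $\operatorname{supp}\mu_x\subseteq\mathcal P(x)$ and a partition of $\mathcal X$ into $r$ sets such that the restriction of $x\mapsto\mu_x$ to each set is continuous. The sets may be empty, and no regularity is required of them.

Consider a face-to-face subdivision of $\mathcal X$ into cells, with any convention on boundaries. It refines to a triangulation without new vertices (De Loera et al., 2010). Barycentric coordinates are continuous and are supported in every cell containing $x$. A subdivision is therefore a one-piece system. An arbitrary system has finitely many pieces: partition $\mathcal X$ by the value of $\mathcal P(x)$ and triangulate each cell separately.

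**Protocol and regret.** We use the oracle model of Anonymous (2026), with $\mathcal P$ in place of the Lovász cells. Round $t$ has a convex–concave payoff $f_t:\mathcal X\times\mathcal Y\to\mathbb R$. Its *minimax point* $x_t^\star$ is the lexicographically first minimizer of $\max_y f_t(x,y)$. The learner receives $\mathcal P(x_t^\star)$, plays $(x_t,y_t)\in\mathcal X\times\mathcal Y$, and then observes $f_t$. Let $I_1,\dots,I_E$ be the maximal intervals on which the supplied cell is constant, with cells $P_1,\dots,P_E$. The regret is

$$\mathrm{Reg}_T=\sum_{j=1}^E\Big[\max_{y\in\mathcal Y}\sum_{t\in I_j}f_t(x_t,y)-\min_{x\in P_j}\sum_{t\in I_j}f_t(x,y_t)\Big]. \tag{2}$$

**Assumption 3.2 (Submodular–concave games).** The domain is $\mathcal X=[0,1]^n$. Each $f_t(\cdot,y)$ is the Lovász extension of a submodular function bounded by $M$. The set $\mathcal Y$ is compact and convex, with Euclidean diameter $D_{\mathcal Y}$. Each $f_t(x,\cdot)$ is continuous and concave, with supergradients of norm at most $L_y$. These constants are known.

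All our rates involve

$$\Lambda(d,r)=\log(1+d/r)+\log\log\log(d+16).$$

## 4 Upper Bounds from Overlapping Cells

We first construct easy cells around every point. We then combine them to meet a given continuity requirement.

### 4.1 Simplices of small load

A family $\mathcal F\subseteq2^{[n]}$ has *load at most $k$* if there is a set $S_0$ such that each element lies in $S\triangle S_0$ for at most $k$ members $S\in\mathcal F$. Subfamilies inherit the bound. A maximal chain has load about $n/2$.

**Theorem 4.1 (Triple-logarithmic cover).** *The cube is covered by at most $n!\,2^{O(n)}$ simplices with 0/1 vertices, each of load at most $8+2\log\log(8n)$. Under Assumption 3.2, for any cell system drawn from this cover, a deterministic learner satisfies*

$$\mathrm{Reg}_T\le CM\sqrt{ET\log\log\log(n+16)}+4L_yD_{\mathcal Y}\sqrt{ET}.$$

*Proof.* Tile the cube by $(8n)^n$ boxes of side $1/(8n)$. By Lemma A.2, each box lies in the convex hull of a family of $O(n)$ sets with the stated load. By Carathéodory's theorem, the affinely independent subfamilies cover the box. This gives at most $(8n)^n2^{O(n)}=n!\,2^{O(n)}$ simplices. Lemma A.3 gives the regret bound. □

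These cells have no more vertices than Lovász cells. Their labels take $(1+o(1))\log n!$ bits, so the gain does not come from a longer oracle message. The losses need not be affine on the new cells; the learner uses only convexity and (1).

### 4.2 A prescribed number of pieces

**Theorem 4.2 ($r$-piece upper bound).** *For all $n,r\ge1$, the cube has a nonconstant $r$-piece cell system with $O(n+n^2/r)$ vertices per cell for which, under Assumption 3.2, a deterministic learner satisfies*

$$\mathrm{Reg}_T\le CM\min\{T,\sqrt{ET\Lambda(n,r)}\}+4L_yD_{\mathcal Y}\sqrt{ET}.$$

*Proof.* Take the rule of Lemma A.4 and set $\mathcal P(x)=\operatorname{conv}\operatorname{supp}\mu_x$. This system is nonconstant because each vertex of the cube is assigned a singleton. Every cell is spanned by at most $1+n/r$ families, each of size $O(n)$ and load $O(\log\log(8n))$. Fix one such representation per cell and apply Lemma A.3. □

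## 5 Lower Bounds for Every Cell System

The matching lower bound holds on every 0/1 polytope. It allows randomized learners that play outside the supplied cell.

**Theorem 5.1 (Universal lower bound).** *Let $\mathcal P$ be an $r$-piece cell system on a 0/1 polytope of dimension $d\ge1$. Let $1\le E\le T$, and assume that $\mathcal P$ is nonconstant if $E\ge2$. There is an oblivious distribution over game sequences with the following properties.*

1. *Every $f_t$ is affine in each argument, with $|f_t|\le M$, $\mathcal Y\subset\mathbb R^{n+1}$, and $L_yD_{\mathcal Y}\le2M$.*
2. *The minimax points are unique and deterministic. They change exactly $E-1$ times and produce exactly $E$ epochs.*
3. *Every learner satisfies $\mathbb E\,\mathrm{Reg}_T\ge cM\min\{T,\sqrt{ET\Lambda(d,r)}\}$.*

*If the cells are declared in advance instead of being tied to minimax points, the same bound holds for affine losses with no maximizer.*

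### 5.1 Finding a hard cell

Let $\Phi$ be the set of affine functions $\mathcal X\to[-1,1]$. The sequential Rademacher complexity of a cell $P$ is

$$\mathfrak R_h(P)=\max_{(\phi_\rho)}\ \mathbb E_\sigma\max_{u\in P}\sum_{s=1}^h\sigma_s\,\phi_{\sigma_{<s}}(u). \tag{3}$$

Here $\sigma$ is uniform on $\{\pm1\}^h$, and one $\phi_\rho\in\Phi$ is chosen for each sign string $\rho$ of length less than $h$. For an integer $H\ge0$, call $P$ *$H$-deep* if $\mathfrak R_h(P)\ge h/4$ for all $1\le h\le H$. Every cell is $0$-deep.

**Proposition 5.2.** *Every $r$-piece system has an $H$-deep cell with $H\ge c\Lambda(d,r)$.*

*Proof.* Let $\nu$ be the VC dimension of $\mathcal A$, that is, the largest number of coordinates on which $\mathcal A$ realizes all patterns. Then $1\le\nu\le d$. Lemmas B.2, B.3 and B.4 give cells of the system whose depths are at least

$$\log(1+\nu/r)-1,\qquad \log\log\log(\nu+16)-C,\qquad \tfrac12\log(d/\nu)-C,$$

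respectively. There is also a $1$-deep cell: take $x$ with some $x_i=1/2$ and use $\phi(u)=2u_i-1$. Let $H\ge1$ be the largest of these four depths.

We have $\log(d+16)\le\log(\nu+16)+\log(d/\nu)$, and $\log\log$ is $1$-Lipschitz on $[4,\infty)$. Hence

$$\Lambda(d,r)\le\Lambda(\nu,r)+2\log(d/\nu)\le6H+O(1)=O(H).\qquad\square$$

*Proof of Theorem 5.1.* Choose $x^\circ$ so that $\mathcal P(x^\circ)$ is the cell of Proposition 5.2. If $E\ge2$, choose $x'$ with a different cell. Split time into $E$ intervals, each of length at least $T/(2E)$. Apply Lemma B.1 independently on each interval, using $x^\circ$ and depth $H$ on odd intervals, and $x'$ and depth $0$ on even intervals. The even intervals contribute nonnegative expected regret. The odd intervals contribute at least

$$\frac E2\cdot\frac M{40}\min\Big\{\frac T{2E},\sqrt{\frac{HT}{2E}}\Big\}.$$

The last assertion follows from the last assertion of Lemma B.1. □

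### 5.2 Consequences

**Corollary 5.3 (Vertex counting is sharp for every triangulation).** *Fix a triangulation of a $d$-dimensional 0/1 polytope that uses no new vertices and has at least two maximal simplices. For games affine in each argument, with $|f_t|\le M$ and $L_yD_{\mathcal Y}\le2M$, the minimax regret with $E$ epochs is*

$$\Theta\big(M\min\{T,\sqrt{ET\log(d+1)}\}\big).$$

*For Lovász cells with $n\ge2$, the same rate holds for submodular–concave games with these bounds and exactly $E-1$ equilibrium-label switches.*

*Proof.* Use Theorem 5.1 with $r=1$, noting that affine functions on the cube are modular. Restarted MW on the $d+1$ vertices, together with projected ascent, gives the upper bound (Anonymous, 2026, Theorems 4.1 and 5.4 and Lemma C.2). □

**Corollary 5.4 (Optimal cell design).** *Under Assumption 3.2 with $L_yD_{\mathcal Y}\le2M$, the smallest minimax regret with $E$ epochs among nonconstant $r$-piece systems is*

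$$\Theta\big(M\min\{T,\sqrt{ET\Lambda(n,r)}\}\big).$$

This combines Theorems 4.2 and 5.1. Reducing the factor $\log n$ to $o(\log n)$ requires $n^{1-o(1)}$ pieces, and $n$ pieces already attain the unrestricted optimum.

## 6 Conclusion

The factor $\sqrt{\log n}$ in cell-local learning is unavoidable whenever the cells support continuous rounding. This makes the Lovász triangulation optimal among face-to-face subdivisions with 0/1 vertices. Without continuity, the optimal factor on the cube is $\Theta(\sqrt{\log\log\log n})$. One case remains open: dissections whose cells have disjoint interiors but do not meet face to face. The triple-logarithmic lower bound applies to them, but we do not know whether they can attain it.

## References

Anonymous. When local geometry makes online learning easy. Submission to ICLR 2027, 2026.

F. Bach. Learning with submodular functions: A convex optimization perspective. *Foundations and Trends in Machine Learning*, 2013.

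S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Bliss and F. E. Su. Lower bounds for simplicial covers and triangulations of cubes. *Discrete & Computational Geometry*, 2005.

A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak. Simplicial covering dimension of extremal concept classes. arXiv:2511.11819, 2025.

Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

J. A. De Loera, E. Peterson, and F. E. Su. A polytopal generalization of Sperner's lemma. *Journal of Combinatorial Theory, Series A*, 2002.

J. A. De Loera, J. Rambau, and F. Santos. *Triangulations*. Springer, 2010.

Z. Fan, A. Maiti, K. Jamieson, L. J. Ratliff, and G. Farina. On the universal near optimality of Hedge in combinatorial settings. *NeurIPS*, 2025.

M. Farber. Topological complexity of motion planning. *Discrete & Computational Geometry*, 2003.

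E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 1985.

W. Hodges. *A Shorter Model Theory*. Cambridge University Press, 1997.

W. Kulpa. The Poincaré–Miranda theorem. *American Mathematical Monthly*, 1997.

J. Kwon and V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR*, 2016.

Y. Li et al. Polyhedral instability governs regret in online learning. arXiv:2605.13692, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

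S. Shalev-Shwartz. Online learning and online convex optimization. *Foundations and Trends in Machine Learning*, 2012.

# APPENDIX

## A Proofs: Upper Bounds

Throughout this appendix, $\delta=1/(8n)$ and $k_n=8+2\log\log(8n)$.

### A.1 Representing a box

**Proof strategy.** All coordinates draw on one list of probability masses. Each coordinate selects a few masses that nearly add up to its value, and a private mass corrects the error.

**Lemma A.1 (Shared weights).** *There is a list of $O(\sqrt n)$ positive weights, with total at most $3/4$, such that for every $y\in[0,1/2]$ some sublist of at most $k_n-1$ weights has its sum in $[y-\delta,y]$.*

*Proof.* Start with the seven weights $2^{-2},\dots,2^{-8}$. For each $j\ge8$ with $2^{-j}>\delta$, put $N_j=2^{\lfloor j/2\rfloor}$ and add the *scale-$j$* weights

$$2^{-j-1}(1+l/N_j),\qquad 0\le l<N_j.$$

There are $O(\sqrt n)$ weights. Their total is at most $1/2+\sum_{j\ge8}2^{-j/2}<3/4$.

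Given $y$, subtract a subset of the first seven weights to leave a remainder in $[0,2^{-8}]$. While the remainder exceeds $\delta$, it lies in $(2^{-j-1},2^{-j}]$ for an available scale $j$. Subtract the largest scale-$j$ weight not exceeding it. The new remainder is at most $2^{-j-1}/N_j$, so the next scale is at least $j+1+\lfloor j/2\rfloor\ge3j/2$. In particular, no weight is used twice. All scales are below $\log(8n)$, so there are at most $2\log\log(8n)$ such steps. □

**Lemma A.2 (Box representation).** *Let $B=\prod_iB_i\subseteq[0,1]^n$ be a closed box with sides at most $\delta$. There are a family $\mathcal F_B$ of $O(n)$ sets with load at most $k_n$ and a continuous map $x\mapsto\mu_x^B$ from $B$ to distributions on $\mathcal F_B$ such that $\mu_x^B$ has mean $x$.*

*Proof.* Let $S_0=\{i:\min B_i>1/2\}$. Put $z_i(x)=1-x_i$ for $i\in S_0$ and $z_i(x)=x_i$ otherwise. Then $\min_Bz_i\le1/2$. Apply Lemma A.1 to this minimum, obtaining a set $C_i$ of indices of weights $w_l$ with sum $s_i$. For all $x\in B$,

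$$0\le z_i(x)-s_i\le2\delta.$$

Define $\mu^B_x$ by placing

- mass $w_l$ on $S_0\triangle\{i:l\in C_i\}$ for each weight $w_l$;
- mass $z_i(x)-s_i$ on $S_0\triangle\{i\}$ for each $i$;
- the remaining mass on $S_0$.

The first two groups have total mass at most $3/4+2\delta n=1$, so this is a distribution. Coordinate $i$ differs from $S_0$ with probability $z_i(x)$, so the mean is $x$. Let $\mathcal F_B$ consist of the listed sets. Coordinate $i$ differs from $S_0$ in at most $|C_i|+1\le k_n$ of them. □

### A.2 Learning on families of small load

**Lemma A.3.** *Suppose each supplied cell is spanned by at most $m$ known families, each of load at most $k$, where $k\ge1$. Under Assumption 3.2, a deterministic learner that does not know the epoch lengths satisfies*

$$\mathrm{Reg}_T\le CM\min\{T,\sqrt{ET\log(2mk)}\}+4L_yD_{\mathcal Y}\sqrt{ET}.$$

*Proof.* Consider an epoch of length $\tau$, at first assumed known. Let $g_t$ be the subgradient in (1) of $f_t(\cdot,y_t)$ at $x_t$. By convexity, the minimizer's regret is at most its regret for the linear losses $\langle g_t,\cdot\rangle$.

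Fix one family $\mathcal F$ with reference set $S_0$. For $S\in\mathcal F$, put $\ell_{t,S}=\langle g_t,\mathbf 1_S-\mathbf 1_{S_0}\rangle$. Since $|\ell_{t,S}|\le\sum_{i\in S\triangle S_0}|g_{t,i}|$, we have

$$\|\ell_t\|_\infty\le4M,\qquad\|\ell_t\|_1\le4Mk.$$

For $q=2+\log k$, it follows that $\|\ell_t\|_q\le4Mk^{1/q}\le8M$.

Let $p=q/(q-1)$. The function $\frac12\|\cdot\|_p^2$ is $1/(q-1)$-strongly convex with respect to $\|\cdot\|_p$. Follow-the-regularized-leader over distributions on $\mathcal F$, with this regularizer and rate $\eta$, has regret at most

$$\frac1{2\eta}+\eta(q-1)\sum_t\|\ell_t\|_q^2$$

(Shalev-Shwartz, 2012). Optimizing $\eta$ gives $O(M\sqrt{q\tau})$.

Run one such learner per family and average their points using MW. The linear losses are bounded by $4M$, so this adds $O(M\sqrt{\tau\log m})$. A linear function on the cell is minimized at a member of one of the families. The minimizer's regret is therefore $O(M\sqrt{\tau\log(2mk)})$, and doubling removes the need to know $\tau$. This regret is also trivially at most $2M\tau$.

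Projected ascent with doubling gives maximizer regret at most $4L_yD_{\mathcal Y}\sqrt\tau$ (Anonymous, 2026, Lemma C.2). The two regrets add up to the epoch's term in (2). Restart in each epoch and use $\sum_j\sqrt{|I_j|}\le\sqrt{ET}$. □

### A.3 Joining the boxes

**Lemma A.4.** *For every $r\ge1$, there is a rounding rule on the cube that is continuous on each part of a partition into $r$ sets, such that every $\mu_x$ is supported on a union of at most $1+n/r$ families $\mathcal F_B$.*

*Proof.* Put $\theta=\delta/(r+1)$. For $j\in\{0,\dots,r-1\}$, define a continuous function $\kappa_j:\mathbb R\to\mathbb R$ as follows. For each integer $a$, it rises linearly from $a$ to $a+1$ on $[\theta(ar+j),\theta(ar+j+1)]$. It is constant between these intervals. The interval

$$J_{j,a}=[0,1]\cap[\theta((a-1)r+j),\ \theta(ar+j+1)]$$

has length at most $\delta$ and contains every $t\in[0,1]$ with $|\kappa_j(t)-a|<1$.

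For each $t$, at most one of the $r$ numbers $\kappa_j(t)$ is not an integer. Hence each $x$ has an index $j$ for which at most $n/r$ of the numbers $\kappa_j(x_i)$ are not integers. Assign $x$ to the part $U_j$ for the least such $j$.

For $x\in U_j$, draw $\omega$ uniformly from $[0,1)$ and set $a_i=\lfloor\kappa_j(x_i)+\omega\rfloor$. The vector $a$ takes at most $1+n/r$ values, and the box $B(a)=\prod_iJ_{j,a_i}$ always contains $x$. The probability $\lambda_a(x)$ of a given vector $a$ is the length of

$$[0,1)\cap\bigcap_i\,[a_i-\kappa_j(x_i),\ a_i+1-\kappa_j(x_i)).$$

This length is continuous on the cube and vanishes outside $B(a)$. Therefore the finite sum

$$\mu_x=\sum_{a:\lambda_a(x)>0}\lambda_a(x)\,\mu_x^{B(a)}$$

is continuous on $U_j$. It has mean $x$ and the required support. □

## B Proofs: Lower Bounds

### B.1 From depth to regret

**Proof strategy.** Random signs make the cell hard. The maximizer pins the minimax point, so the oracle reveals nothing about them. A second sequence of signs prevents the learner from using its maximizer actions to cancel the losses.

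**Lemma B.1.** *Let $P$ be $H$-deep, let $x^\circ\in P$, and let $\tau\ge1$. There is an oblivious distribution over $\tau$ games, each satisfying item 1 of Theorem 5.1 and having unique minimax point $x^\circ$, under which every learner has expected regret at least $\frac M{40}\min\{\tau,\sqrt{H\tau}\}$ against $P$. If the condition on the minimax point is dropped, no maximizer is needed.*

*Proof.* Let $\varepsilon_t,\xi_t$ be independent uniform signs, and put $h=\min\{H,\tau\}$. Suppose first that $h\ge1$. Choose functions $\phi_\rho$ and points $u_\sigma\in P$ attaining the maxima in (3).

Form $h$ consecutive blocks of $b=\lfloor\tau/h\rfloor$ rounds. Let $Z_s$ be the sum of the $\varepsilon_t$ in block $s$. Let $\sigma_s$ be its sign, with a fresh fair coin breaking ties. Then $\sigma$ is uniform and independent of $(|Z_s|)_s$. Put $\psi_t=\phi_{\sigma_{<s}}$ in block $s$, and $\psi_t=0$ in leftover rounds.

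Take $\mathcal Y=[-1,1]\times\{z\in\mathbb R^n:\|z\|_2\le1\}$ and

$$f_t(x,(w,z))=\frac M4\Big[-\varepsilon_t\psi_t(x)+\xi_t\Big(w\big(\psi_t(x)-\psi_t(x^\circ)\big)+\frac{\langle z,x-x^\circ\rangle}{\sqrt n}\Big)\Big].$$

Then $|f_t|\le M$, $L_y\le\sqrt5M/4$ and $D_{\mathcal Y}=2\sqrt2$, which gives item 1. Moreover,

$$\max_yf_t(x,y)=\frac M4\Big[-\varepsilon_t\psi_t(x)+|\psi_t(x)-\psi_t(x^\circ)|+\frac{\|x-x^\circ\|_2}{\sqrt n}\Big].$$

The first two terms in brackets sum to at least $-\varepsilon_t\psi_t(x^\circ)$. Hence $x^\circ$ is the unique minimizer.

The regret is at least $\sum_tf_t(x_t,0)-\sum_tf_t(u_\sigma,y_t)$. The first sum has mean zero, because $\varepsilon_t$ is independent of $(\psi_t,x_t)$. In the second sum, the terms containing $\xi_t$ have mean zero, because $\xi_t$ is independent of $(\psi_t,y_t,u_\sigma)$. Thus the expected regret is at least

$$\frac M4\,\mathbb E\sum_sZ_s\phi_{\sigma_{<s}}(u_\sigma)=\frac M4\,\mathbb E|Z_1|\cdot\mathfrak R_h(P).$$

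Hölder's inequality, with $\mathbb EZ_1^2=b$ and $\mathbb EZ_1^4\le3b^2$, gives $\mathbb E|Z_1|\ge\sqrt{b/3}$. Since $b\ge\tau/(2h)$ and $\mathfrak R_h(P)\ge h/4$, the expected regret is at least $M\sqrt{h\tau}/40$.

If $h=0$, use the same games with $\psi_t=0$. The comparators $x^\circ$ and $0$ show that the regret is nonnegative. For the last assertion, replace $\mathcal Y$ by $\{0\}$. □

### B.2 The obstruction from continuity

We use the Poincaré–Miranda theorem (Kulpa, 1997). It states that a continuous map $F:[0,1]^m\to\mathbb R^m$ has a zero if, for each $i$, $F_i\le0$ on the face $z_i=0$ and $F_i\ge0$ on the face $z_i=1$. As before, $\nu$ is the VC dimension of $\mathcal A$.

**Lemma B.2.** *Every $r$-piece system has an $H$-deep cell for $H=\lfloor\log(1+\nu/r)\rfloor$.*

*Proof.* Assume $H\ge1$. Since $r(2^H-1)\le\nu$, there is a set $D$ of $r(2^H-1)$ coordinates on which $\mathcal A$ realizes all patterns. Choose one action per pattern and interpolate multilinearly. This gives a continuous map $\iota:[0,1]^D\to\mathcal X$ with $\iota(z)_i=z_i$ for $i\in D$. Let $U_1,\dots,U_r$ be the pieces, and put $W_j=\iota^{-1}(U_j)$.

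Identify $D$ with the internal nodes of $r$ disjoint complete binary trees of depth $H$. An action $v$ descends each tree by moving right at node $i$ if $v_i=1$, and left otherwise. For a node $i$ of tree $j$ and a point $z\in W_j$, define

$$\beta_i(z)=\mathbb E_{v\sim\mu_{\iota(z)}}\big[(2v_i-1)\,\mathbf 1\{v\text{ reaches }i\}\big].$$

This function is continuous on $W_j$. If $z_i=0$, then $v_i=0$ almost surely and $\beta_i(z)\le0$. Likewise, $\beta_i(z)\ge0$ if $z_i=1$.

To obtain functions on the whole cube, put

$$O_i^-=\{z:z_i=0\}\cup\{z\in W_j:\beta_i(z)<0\},$$
$$O_i^+=\{z:z_i=1\}\cup\{z\in W_j:\beta_i(z)>0\},$$

and let $F_i(z)=\operatorname{dist}(z,O_i^-)-\operatorname{dist}(z,O_i^+)$. The Poincaré–Miranda theorem gives a common zero $z$ of all the $F_i$.

Let $j$ be the index with $z\in W_j$. Suppose $\beta_i(z)>0$ at some node of tree $j$. Then $z_i>0$, and continuity on $W_j$ shows that a neighborhood of $z$ misses $O_i^-$. Since $z\in O_i^+$, we get $F_i(z)>0$, a contradiction. The case $\beta_i(z)<0$ is symmetric.

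Every node of tree $j$ therefore splits the arriving probability equally, and each leaf has probability $2^{-H}$. In particular, every leaf is reached by a vertex of $\mathcal P(\iota(z))$. Using the function $2u_i-1$ at node $i$ in (3) gives $\mathfrak R_h\ge h$ for all $h\le H$. □

The proof exhibits a shattered tree. For the cube and $r=1$, it gives the Littlestone dimension $\lfloor\log(n+1)\rfloor$ stated in the introduction.

### B.3 The obstruction from distinct marginals

**Proof strategy.** A few coordinates divide the actions into a few classes, and these classes cannot account for many different marginals. We can therefore repeatedly find two actions that agree on the coordinates chosen so far but differ on many others. The differences of these pairs form a threshold class.

**Lemma B.3.** *There is a point $x\in\mathcal X$ such that every cell containing $x$ is $H$-deep, with $H\ge\log\log\log(\nu+16)-C$.*

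*Proof.* Relabel so that $\mathcal A$ realizes all patterns on $[\nu]$. Put $N=\nu+1$ and choose $x\in\mathcal X$ with $x_i=i/N$ for $i\in[\nu]$. Let $P$ be any cell containing $x$, and let $\mu$ be a distribution on its vertices with mean $x$. Put $m=\lfloor\frac12\log\log N\rfloor-1$, so that $\log N\ge4^{m+1}$. If $m<1$, then $\nu$ is bounded and the claim is trivial.

We construct sets $[\nu]=G_0\supseteq G_1\supseteq\dots\supseteq G_m$. For $1\le a\le m$, we also construct an index $i_a\in G_a$ and vertices $u^a,v^a$ of $P$ such that

1. $u^a$ and $v^a$ agree on $i_1,\dots,i_{a-1}$;
2. $u^a_i=1$ and $v^a_i=0$ for all $i\in G_a$;
3. $\rho_a:=|G_a|/N\ge2^{-4^{a+1}}$.

Property 3 also holds for $a=0$.

**Inductive step.** Suppose stage $a<m$ is complete. Classify the support of $\mu$ by the pattern on $i_1,\dots,i_a$. There are at most $2^a$ classes, so unions of classes have at most $Q=2^{2^a}$ different probabilities. Property 3 and $\log N\ge4^{a+2}$ give $|G_a|\ge2^{12\cdot4^a}\ge4Q$.

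Put $\gamma=\rho_a/(8Q)$. Call $i\in G_a$ *good* if $x_i$ is at distance at least $\gamma$ from all these probabilities. The number of indices in $G_a$ that are not good is at most

$$Q(2\gamma N+1)=|G_a|/4+Q\le|G_a|/2.$$

Fix a good $i$. For each class $\alpha$, let $p_\alpha$ be the conditional probability that coordinate $i$ equals $1$. Then

$$\gamma\le\Big|x_i-\sum_{\alpha:p_\alpha>1/2}\mu(\alpha)\Big|\le\sum_\alpha\mu(\alpha)\min\{p_\alpha,1-p_\alpha\}.$$

Draw a class according to $\mu$, and then draw $u,v$ independently from $\mu$ conditioned on that class. We obtain

$$\Pr(u_i=1,\ v_i=0)=\sum_\alpha\mu(\alpha)p_\alpha(1-p_\alpha)\ge\gamma/2.$$

By averaging, some pair from a common class has $u_i=1$ and $v_i=0$ for at least $\gamma|G_a|/4$ indices $i\in G_a$. Take this pair as $(u^{a+1},v^{a+1})$, these indices as $G_{a+1}$, and any one of them as $i_{a+1}$. Properties 1 and 2 hold, and

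$$\rho_{a+1}\ge\frac{\rho_a^2}{32Q}\ge2^{-(8\cdot4^a+5+2^a)}\ge2^{-4^{a+2}}.$$

**From thresholds to depth.** Let $u^{m+1}=v^{m+1}$ be any vertex of $P$. Properties 1 and 2 give

$$(u^a-v^a)_{i_b}=\mathbf 1\{a\le b\}\qquad(a\in[m+1],\ b\in[m]).$$

Fix $h\le\log(m+1)$. Binary search identifies $a\in[2^h]$ with $h$ questions of the form "is $a\le b$?". Encode yes as $+1$ and no as $-1$. Each answer string $\sigma$ then corresponds to one value $a(\sigma)$. At a node asking about $b$, use $\phi(u)=2u_{i_b}-1$. Then

$$\phi_{\sigma_{<s}}(u^{a(\sigma)})-\phi_{\sigma_{<s}}(v^{a(\sigma)})=1+\sigma_s.$$

Multiply by $\sigma_s$, sum over $s$, and take expectations. The right side becomes $h$. The left side is at most $2\mathfrak R_h(P)$, because $\Phi=-\Phi$. Thus $P$ is $\lfloor\log(m+1)\rfloor$-deep. □

### B.4 The obstruction from volume

The previous two lemmas are weak when $\nu$ is much smaller than $d$. In that case the polytope has few vertices for its dimension.

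**Lemma B.4.** *There is a point $x\in\mathcal X$ such that every cell containing $x$ is $H$-deep, with $H\ge\frac12\log(d/\nu)-C$.*

*Proof.* Some projection onto $d$ coordinates is injective on $\mathcal A$. The Sauer–Shelah lemma (Sauer, 1972) therefore gives $|\mathcal A|\le(ed/\nu)^\nu$. Since $\log(et)\le2\sqrt t$ for $t\ge1$, we obtain $d/\log|\mathcal A|\ge\frac12\sqrt{d/\nu}$. It thus suffices to obtain depth $H$ whenever $H\ge1$ and $2^H\log|\mathcal A|<d$.

Equip the $d$-dimensional span of $\mathcal X-\mathcal X$ with the norm whose unit ball is $\mathcal B=\frac12(\mathcal X-\mathcal X)$. A functional of dual norm one varies by at most $2$ over $\mathcal X$. Hence, for all $u,v\in\mathcal X$, some $\phi\in\Phi$ satisfies $\phi(u)-\phi(v)=\|u-v\|$.

Let $K=2^{H-1}$, and let $\mathcal A_K$ be the set of averages of $K$ actions, with repetition allowed. Suppose every point of $\mathcal X$ were within distance $1/2$ of $\mathcal A_K$. Then $|\mathcal A|^{2K}<2^d$ translates of $\frac12\mathcal B$ would cover $\mathcal B$, which is impossible by volume. So some $x\in\mathcal X$ is at distance greater than $1/2$ from $\mathcal A_K$.

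Let $P$ be a cell containing $x$, and let $\mu$ be a distribution on its vertices with mean $x$. Fix $h\le H$ and draw independent vertices $v_\sigma\sim\mu$ for $\sigma\in\{\pm1\}^h$. Let $\bar v_\rho$ be the average of the $v_\sigma$ over strings extending $\rho$. For $|\rho|<h$, choose $\phi_\rho\in\Phi$ with

$$\phi_\rho(\bar v_{\rho+})-\phi_\rho(\bar v_{\rho-})=\|\bar v_{\rho+}-\bar v_{\rho-}\|.$$

Using $v_\sigma$ as the point in (3) gives, for every outcome of the draw,

$$\mathfrak R_h(P)\ge\frac12\sum_{s=1}^h\mathbb E_{\rho\in\{\pm1\}^{s-1}}\|\bar v_{\rho+}-\bar v_{\rho-}\|.$$

Now average over the draw. The point $\bar v_{\rho-}$ is independent of $\bar v_{\rho+}$ and has mean $x$. Also $\bar v_{\rho+}\in\mathcal A_K$, because $2^{h-s}$ divides $K$. Jensen's inequality gives

$$\mathbb E\|\bar v_{\rho+}-\bar v_{\rho-}\|\ge\mathbb E\|\bar v_{\rho+}-x\|\ge1/2.$$

Hence $\mathfrak R_h(P)\ge h/4$. □

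## C Related Work and Positioning

**Cell-local learning.** The protocol, the benchmark and the restart argument come from Anonymous (2026). Li et al. (2026) state a matching rate for Lovász cells under a roundwise benchmark, by placing independent signs on the chain vertices. That construction is unavailable in our class: by (1), a bounded submodular function has total variation at most $4M$ along a chain. Both papers take the cell system as given.

**Sequential complexity.** Shattered trees are due to Littlestone (1988), and the quantity (3) to Rakhlin et al. (2015). The block argument in Lemma B.1 follows Ben-David et al. (2009); we add the maximizer that prescribes the equilibrium. The passage from thresholds to trees is classical (Hodges, 1997). The $\ell_p$ regularization in Lemma A.3 follows Kwon & Perchet (2016). Fan et al. (2025) also use the Sauer–Shelah lemma to treat arbitrary action sets. Sampling vertices and comparing volumes, as in Lemma B.4, is Maurey's method (Pisier, 1981).

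**Topology and covers.** For $r=1$, Lemma B.2 is a Sperner-type statement (compare De Loera et al., 2002). Related topological tools give lower bounds for replicable learning (Chase et al., 2023; Blondal et al., 2025). Counting continuous pieces is modeled on topological complexity (Farber, 2003). Bliss & Su (2005) compare covers and triangulations of the cube by their numbers of simplices. Lemma A.4 uses shifted grids (Hochbaum & Maass, 1985), and Lemma A.1 is inspired by the rapid convergence of greedy Egyptian fractions.

## D Scope Summary

All results concern cells spanned by 0/1 actions, with the cell supplied before play and full feedback afterwards. The lower bound holds for every 0/1 polytope. The matching upper bound is proved for triangulations of any such polytope under affine losses, and for every $r$ on the cube under submodular losses.

A cell system determines both the comparators and the epoch count. Theorem 4.1 therefore does not reduce regret against Lovász comparators, which Corollary 5.3 shows to be impossible. An equilibrium that moves within one Lovász cell may also cross several cells of the new cover. If the minimax point changes at most $E-1$ times, every system has at most $E$ epochs. The hard sequences of Theorem 5.1 are of this kind, so the separation between subdivisions and covers already holds on this common class of sequences.
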